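# The Quantum Memory of Streaming Receivers near the Holevo Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Belief propagation with quantum messages (BPQM) decodes symmetric $q$-ary pure-state channels (PSCs) with single-qudit messages, but its receiver still stores the received block in quantum form. Here, we ask how many qubits any receiver must store to operate within $\varepsilon$ of the Holevo capacity. The receiver gets the outputs one at a time, may apply arbitrary adaptive operations, and has unlimited classical memory. The channel has finitely many inputs and finite-dimensional outputs, and there is no feedback. We prove that the optimal average number of stored qubits is $\Theta(\varepsilon^{-2})$ for three families:

- all PSCs whose optimal average output has unequal nonzero eigenvalues;
- all binary-input channels with noncommuting outputs;
- all channels whose output supports share a nonzero vector and whose optimal ensemble is unique and noncommuting.

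The first family contains every symmetric $q$-ary PSC whose nonzero Gram eigenvalues are not all equal, and every finite constellation of at least two coherent states. For the remaining PSCs, $O(\varepsilon^{-1}\log(1/\varepsilon))$ qubits suffice.

## I. Introduction

The capacity of a classical–quantum (CQ) channel was found by Holevo [1] and by Schumacher and Westmoreland [2]. Their decoders hold an entire codeword in quantum form and then measure it. Coherent storage is a scarce resource in an optical receiver, while classical storage is cheap. It is therefore natural to ask whether a small quantum processor, supported by a large classical computer, can come close to capacity.

Quantum message passing gives some reason to hope so. Renes [3] introduced BPQM for binary PSCs, and Piveteau and Renes [4] proved its optimality on trees. Mandal and Pfister [5] extended it to symmetric $q$-ary PSCs. In their formulation, a message is one qudit together with a classical label, and its quality is described by the eigenvalues (the eigen list) of a Gram matrix. Related decoders exist for trellis codes [6] and for random LDPC codes [7]. These works give efficient collective measurements, but they leave open how much quantum storage is needed.

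Some restricted receivers are understood. Shor [8] showed that adaptivity gives no gain when every output is fully measured before the next one is touched. Chung, Guha and Zheng [9] gave achievable rates for PSCs when blocks of fixed length are measured jointly. Blue et al. [10] studied receivers with sublinear quantum memory in a weak-signal regime. Finite-blocklength converses [11] do not bound the memory, because the code can be much longer than the part held in quantum form. We are not aware of an earlier bound on the gap to capacity for receivers that measure partially and carry a quantum state forward indefinitely.

In this paper, we prove such a bound and show that its order is optimal. We consider finite-input, finite-dimensional channels without feedback. For the three families in the abstract, a receiver that stores $m$ qubits on average loses at least $c/\sqrt{m+1}$ nats per channel use, where $c>0$ depends only on the channel. This holds for every code and every receiver, with no limit on computation. In particular, no finite quantum memory attains the capacity of these channels. We also show that $O(\varepsilon^{-2})$ qubits on average suffice for every channel. For the three families, the peak number of stored qubits is determined up to a factor $\log(1/\varepsilon)$.

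The lower bound examines the bit node that combines one channel output with everything else the receiver has seen in a window. Operating near capacity and storing few qubits impose two conditions on this node, and we show that they are incompatible. The first condition is related in spirit to classical results on decoding delay [12] and on the output statistics of good codes [13]. The second combines correlation rounding [14], [15], universal recovery maps [16], and the chain-rule argument used for de Finetti theorems and quantum Darwinism [17], [18]. The upper bound combines random tree codes [19], pinching [20], and Gao's union bound [21].

## II. Background

### A. Notation

We write $[q]=\{0,\dots,q-1\}$. Logarithms are natural and memory is counted in qubits. The inner product $\langle A,A'\rangle=\operatorname{Tr}A^\dagger A'$ has norm $\|\cdot\|_2$, and $\|\cdot\|_1$ is the trace norm. For a state $\rho$, we set $\log\rho=0$ on the kernel of $\rho$, so that $\rho^{\mathrm i\theta}=e^{\mathrm i\theta\log\rho}$ is unitary. The letter $c$ and the notation $O(\cdot)$, $\Theta(\cdot)$ refer to positive constants that depend only on the channel. The value of $c$ may change from line to line.

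The standard deviation of a Hermitian operator $K$ in the state $\rho$ is
$$\Delta_\rho(K)=\|(K-\operatorname{Tr}\rho K)\rho^{1/2}\|_2 .$$
A *score* for $\rho$ is a Hermitian operator $b$ with $\operatorname{Tr}\rho b=0$ and $\operatorname{Tr}\rho b^2\le1$. Every score satisfies $|\operatorname{Tr}\rho bK|\le\Delta_\rho(K)$. The score $b=(K-\operatorname{Tr}\rho K)/\Delta_\rho(K)$ gives $\operatorname{Tr}\rho bK=\Delta_\rho(K)$, where we take $b=0$ if $\Delta_\rho(K)=0$.

### B. Preliminaries

**Definition 1.** A CQ channel $W$ maps each $a\in[q]$ to a state $\rho_a$ on $B=\mathbb C^d$. It is a PSC if every $\rho_a=|\psi_a\rangle\langle\psi_a|$ is pure. It is a symmetric $q$-ary PSC if, in addition, the Gram matrix of the $\psi_a$ is circulant.

Inputs with equal outputs can be merged, so we assume that the $\rho_a$ are distinct. For an input distribution $p$, let
$$\chi(p)=H\Big(\sum_ap_a\rho_a\Big)-\sum_ap_aH(\rho_a).$$
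The capacity is $C=\max_p\chi(p)$, and $\mathcal P_*$ denotes the set of maximizers. All $p\in\mathcal P_*$ have the same average output $\rho_*$. Moreover, $D(\rho_a\|\rho_*)\le C$ for all $a$, with equality if $p_a>0$ for some $p\in\mathcal P_*$ [22]. Hence we may restrict $B$ to the support of $\rho_*$ and assume $\rho_*>0$. The dispersion is
$$V=\min_{p\in\mathcal P_*}\sum_ap_aV_a,\qquad V_a=\Delta_{\rho_a}(\log\rho_a-\log\rho_*)^2 .$$

A *measure-and-prepare* channel performs a measurement with finitely many outcomes and then outputs a state that depends only on the outcome.

### C. Streaming Receivers

A code of length $n$ maps a uniform message $X$ to letters $X_1,\dots,X_n$, whose outputs are $B_1,\dots,B_n$. There is no feedback and no shared entanglement.

**Definition 2.** After step $j$, a *streaming receiver* holds a classical record $Y_j$ of arbitrary finite size and a quantum register $Q_j$ whose finite dimension may depend on $Y_j$. At step $j$, it applies an arbitrary quantum instrument to $Y_{j-1}Q_{j-1}B_j$ and obtains $Y_jQ_j$. The systems $Y_0$, $Q_0$ and $Q_n$ are trivial, and the decision is a function of $Y_n$. The *average memory* is
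$$\bar m=\frac1n\sum_{j=1}^n\mathbb E\log_2\dim Q_j .$$
The *peak memory* is the largest possible value of $\log_2\dim Q_j$.

Time and workspace within a step are free. Let $m(\varepsilon)$ be the infimum of $\limsup\bar m$ over all sequences of codes and receivers with $n\to\infty$, vanishing error probability, and asymptotic rate at least $C-\varepsilon$. Define $m_{\rm peak}(\varepsilon)\ge m(\varepsilon)$ in the same way from the peak memory.

## III. Memory Cost of Approaching Capacity

**Definition 3.** The channel $W$ has *type A* if the supports of any two distinct outputs intersect only in $0$, and $V>0$. It has *type B* if the supports of all outputs share a nonzero vector, $\mathcal P_*=\{p^*\}$ is a single point, and the states $\rho_a$ with $p^*_a>0$ do not all commute.

**Theorem 4.** *Let $W$ have type A or type B. There is $c>0$ such that every code of any length $n$ and every streaming receiver with average memory $\bar m$ satisfy*
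$$\frac1nI(X;Y_n)\le C-\frac{c}{\sqrt{\bar m+1}} .$$
*Consequently, $m(\varepsilon)\ge c^2\varepsilon^{-2}-1$.*

**Theorem 5.** *For every CQ channel, as $\varepsilon\to0$,*
$$m(\varepsilon)=O(\varepsilon^{-2}),\qquad m_{\rm peak}(\varepsilon)=O(\varepsilon^{-2}\log(1/\varepsilon)).$$
*If $W$ is a PSC and all nonzero eigenvalues of $\rho_*$ are equal, then $m_{\rm peak}(\varepsilon)=O(\varepsilon^{-1}\log(1/\varepsilon))$.*

Theorem 4 is proved in Sec. IV, and the construction for Theorem 5 is given in Sec. V. Together they give $m(\varepsilon)=\Theta(\varepsilon^{-2})$ for types A and B. The next result states exactly when this law holds within three standard classes.

**Corollary 6.**

1. *For a PSC, $m(\varepsilon)=\Theta(\varepsilon^{-2})$ if and only if the nonzero eigenvalues of $\rho_*$ are not all equal. For a symmetric $q$-ary PSC, this means that the nonzero entries of the eigen list are not all equal. The condition holds for every finite constellation of at least two coherent states.*
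2. *For a binary-input channel, $m(\varepsilon)=0$ if the two outputs commute, and $m(\varepsilon)=\Theta(\varepsilon^{-2})$ otherwise.*
3. *Suppose that the output supports share a nonzero vector (for example, all outputs have full rank) and that $\mathcal P_*=\{p^*\}$. Then $m(\varepsilon)=0$ if the states $\rho_a$ with $p_a^*>0$ commute, and $m(\varepsilon)=\Theta(\varepsilon^{-2})$ otherwise.*

The proof is in Appendix A. The first part applies to the eigen lists $[\lambda_0,\frac{q-\lambda_0}{q-1},\dots,\frac{q-\lambda_0}{q-1}]$ with $1<\lambda_0<q$ that are used for code design in [5]. On these channels, no choice of code and no scheduling of BPQM avoids an average memory of order $\varepsilon^{-2}$.

## IV. Lower Bound on the Memory

### A. Windows

We study $L$ consecutive steps of a receiver. The system $M$ below stands for everything that the receiver holds before these steps.

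**Definition 7.** A *window* of length $L$ consists of a finite random variable $X$, letters $X_1,\dots,X_L$ that are functions of $X$, states $\sigma_x$ on a finite-dimensional system $M$, and a channel $\mathcal N$ from $MB^L$ to $YQ$ with $Y$ classical. Given $X=x$, the state of $MB^L$ is
$$\Omega_x=\sigma_x\otimes\rho_{x_1}\otimes\cdots\otimes\rho_{x_L}.$$
The *storage* is $s=I(X;Q|Y)$. The *loss* is
$$\eta=LC-I(X;YQ)+I(X;M)=\eta_{\rm in}+\eta_{\rm out},$$
where $\eta_{\rm in}=LC-I(X;B^L|M)$ and $\eta_{\rm out}=I(X;MB^L)-I(X;YQ)$.

Let $p_i$ be the distribution of $X_i$, and put $\omega=\mathbb E\,\Omega_X$ and $\tau=\omega_M\otimes\rho_*^{\otimes L}$.

**Lemma 8.** *Every window satisfies $\eta_{\rm out}\ge0$,*
$$0\le D(\omega\|\tau)\le\eta_{\rm in},\qquad\text{and}\qquad\sum_{i=1}^L\big(C-\chi(p_i)\big)\le\eta_{\rm in}.$$

By revealing a few letters to the receiver, we can make $\mathcal N$ nearly lossless for each single letter.

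**Lemma 9.** *Given a window and a real number $t>0$, there is a window of the same length with $\eta'_{\rm in}\le\eta_{\rm in}+t\log q$ and $s'\le s$ such that, for every $i$,*
$$I(X_i;M'B^L)-I(X_i;Y'Q)\le\eta_{\rm out}/t .$$

Both lemmas are proved in Appendix B.

### B. Bit Nodes

As in BPQM, we combine a channel output with extrinsic information about the same letter. Here the extrinsic information is an arbitrary quantum system.

**Definition 10.** A *bit node* consists of a distribution $p$ on $[q]$ and states $\pi_a$ on a finite-dimensional system $R$. Put $\omega_a=\rho_a\otimes\pi_a$, $\omega=\sum_ap_a\omega_a$, and define the Hermitian operators
$$K_a=\operatorname{Tr}_R\big[(\mathbb I\otimes\pi_a)\log\omega\big]-\log\rho_*$$
on $B$. The three *defects* of the node are
$$\delta_1=C-\chi(p),\qquad\delta_2=\sum_ap_a\Delta_{\rho_a}(K_a),\qquad\delta_3=\inf_{\mathcal E}\sum_ap_a\|\mathcal E(\omega_a)-\rho_a\|_1 .$$
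The infimum is over measure-and-prepare channels from $BR$ to $B$. Letters with $p_a=0$ are omitted from all sums.

Each position $i$ of a window defines a bit node. We take $p=p_i$ and $B=B_i$, and let $R$ consist of $M$ and the other $L-1$ outputs. Then $\omega_a=\mathbb E[\Omega_X|X_i=a]$ has the required product form, and $\omega$ is the average state of the window. We denote the defects of this node by $\delta_1^{(i)},\delta_2^{(i)},\delta_3^{(i)}$.

Lemma 8 controls the first defect. The next two lemmas control the others.

**Lemma 11.** *If a window satisfies $I(X_i;MB^L)-I(X_i;YQ)\le\gamma$ for every $i$, then*
$$\frac1L\sum_{i=1}^L\delta_3^{(i)}\le2\sqrt\gamma+c\sqrt{s/L}.$$

**Lemma 12.** *Every window satisfies*
$$\frac1L\sum_{i=1}^L\delta_2^{(i)}\le c\left(\frac{\eta_{\rm in}+1}{\sqrt L}\right)^{1/2}.$$

The proofs are in Appendices C and D. Lemma 12 is the source of the exponent $2$. It is useful for losses up to a small multiple of $\sqrt L$, a range in which $\omega$ and $\tau$ may be almost perfectly distinguishable.

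Two extreme cases show why the defects conflict. If $R$ reveals the letter, then $\delta_3=0$, but $\delta_2=\sum_ap_a\sqrt{V_a}$. If $R$ is independent of the letter and $p$ is optimal, then $\delta_2=0$, but $\delta_3=0$ would force the outputs in use to commute. The next lemma excludes all intermediate cases, uniformly in the dimension of $R$.

**Lemma 13.** *If $W$ has type A or type B, there is $\delta_0>0$ such that every bit node satisfies $\delta_1+\delta_2+\delta_3\ge\delta_0$.*

The proof is in Appendix E.

### C. Proof of the Lower Bound

**Lemma 14.** *If $W$ has type A or type B, there are $\delta>0$ and $L_0$ such that every window of length $L\ge L_0$ satisfies*
$$\frac{\eta}{\sqrt L}+\frac sL\ge\delta .$$

*Proof.* Let $0<\delta\le1$, and suppose that $\eta\le\delta\sqrt L$ and $s\le\delta L$. Apply Lemma 9 with $t=\sqrt{\delta L}$. The new window has $\eta'_{\rm in}\le(1+\log q)\sqrt{\delta L}$ and $s'\le\delta L$. It satisfies the hypothesis of Lemma 11 with $\gamma=\sqrt\delta$. Average Lemma 13 over its $L$ bit nodes and use Lemmas 8, 11 and 12. This gives
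$$\delta_0\le c\,(\delta^{1/4}+L^{-1/4}),$$
which is false if $\delta$ is small enough and $L$ is large enough. ∎

*Proof of Theorem 4.* Put $g=C-I(X;Y_n)/n$ and $L=\max\{L_0,\lceil4\bar m/\delta\rceil\}$. Running independent copies of the code and receiver in succession changes neither $g$ nor $\bar m$. We may therefore assume that $n\ge2L$.

Let $I_j=I(X;Y_jQ_j)$. For $0\le j\le n-L$, the steps $j+1,\dots,j+L$ form a window with $M=Y_jQ_j$. The state has the required product form because there is no feedback. The storage of this window is at most $\mathbb E\log\dim Q_{j+L}$, and its loss is
$$\sum_{k=j+1}^{j+L}(C-I_k+I_{k-1}).$$
Each term is the loss of a window of length one, so it is nonnegative by Lemma 8. The terms for $k=1,\dots,n$ sum to $ng$, and each occurs in at most $L$ windows. Summing Lemma 14 over $j$ gives
$$(n-L+1)\,\delta\le\sqrt L\,ng+\frac{n\bar m}{L}.$$
The left side is at least $n\delta/2$ and the last term is at most $n\delta/4$. Hence $g\ge\delta/(4\sqrt L)\ge c/\sqrt{\bar m+1}$. The bound on $m(\varepsilon)$ follows from Fano's inequality. ∎

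## V. Tree Codes with Small Average Memory

For PSCs, measuring blocks of fixed length as in [9] already gives the general peak bound of Theorem 5. To remove the logarithm from the average, we let the decoding time vary.

Assume $C>0$, since otherwise there is nothing to prove. Fix $p\in\mathcal P_*$ and let $\ell=\lceil\varepsilon^{-2}\rceil$. Let $\mathcal T$ be the pinching onto the eigenspaces of $\tau_\ell=\rho_*^{\otimes\ell}$. For $x\in[q]^\ell$, the state $\tilde\rho_x=\mathcal T(\rho_{x_1}\otimes\cdots\otimes\rho_{x_\ell})$ commutes with $\tau_\ell$. Fix a common eigenbasis $\{|e_{x,k}\rangle\}_k$, and define
$$\iota(x,k)=\log\frac{\langle e_{x,k}|\tilde\rho_x|e_{x,k}\rangle}{\langle e_{x,k}|\tau_\ell|e_{x,k}\rangle}-\ell\Big(C-\frac\varepsilon4\Big),$$
with value $-\infty$ if the numerator vanishes. Let $\iota$ be the random value of $\iota(x,k)$ when $x\sim p^{\otimes\ell}$ and $k$ has probability $\langle e_{x,k}|\tilde\rho_x|e_{x,k}\rangle$.

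**Lemma 15.** *There is $\beta>0$, depending only on $W$, such that for all sufficiently small $\varepsilon$ and all $h\ge1$, independent copies of $\iota$ satisfy $\Pr(\iota_1+\dots+\iota_h<0)\le e^{-\beta h}$.*

Set
$$J=\lfloor e^{\ell(C-\varepsilon/2)}\rfloor,\qquad N=\lceil\varepsilon^{-2}\rceil,\qquad n_0=\lceil\beta^{-1}\log(N/\varepsilon^2)\rceil .$$
A *frame* consists of $N$ blocks of length $\ell$ and carries symbols $u_1,\dots,u_N\in[J]$. For every prefix $u^j=(u_1,\dots,u_j)$, draw $x(u^j)\sim p^{\otimes\ell}$ independently. In block $j$, the transmitter sends $x(u^j)$.

The receiver records the number $r$ of decoded blocks and its estimate of $u^r$. It stores only the later blocks. When block $j$ is complete, it proceeds as follows.

1. It applies $\mathcal T$ to block $j$.
2. It goes through all extensions $v^j$ of its estimate in a fixed order. For each one, it measures the projector onto the span of those vectors $\bigotimes_{h=r+1}^j|e_{x(v^h),k_h}\rangle$ for which the partial sums $\sum_{h=r+1}^{j'}\iota(x(v^h),k_h)$ are negative for $r<j'<j$ and nonnegative for $j'=j$.
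3. At the first acceptance, it adopts $v^j$, sets $r=j$, and discards the stored blocks.
4. If nothing is accepted and $j-r=n_0$, it abandons the frame and stores nothing until the next frame.

At the end of a frame, the receiver clears its quantum memory and outputs its estimate of $u^{N-n_0}$. The output is arbitrary if the frame was abandoned. A classical outer code is used across frames. Appendix F proves Lemma 15 and Theorem 5.

## VI. Conclusion

We have shown that an average of $\Theta(\varepsilon^{-2})$ stored qubits is necessary and sufficient for a streaming receiver to come within $\varepsilon$ of the Holevo capacity of a channel of type A or B, without feedback. This covers all noncommuting binary-input channels and all PSCs with positive dispersion. Our constants are not explicit, and the receiver of Sec. V is not computationally efficient. The logarithmic gap for the peak memory remains open, as does the exact order for PSCs with zero dispersion and for the other channels outside types A and B.

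## Appendix A. Channel Classes

### Proof of Corollary 6

*Part 1.* The supports of distinct pure states intersect only in $0$. If $p\in\mathcal P_*$ and $p_a>0$, then $-\langle\psi_a|\log\rho_*|\psi_a\rangle=C=H(\rho_*)$. Therefore
$$V=\operatorname{Tr}\rho_*(\log\rho_*)^2-H(\rho_*)^2 .$$
This is positive exactly when the nonzero eigenvalues of $\rho_*$ are not all equal, and then $W$ has type A. Otherwise, the last statement of Theorem 5 applies.

For a symmetric $q$-ary PSC, $\chi$ is concave and invariant under cyclic shifts, so the uniform input is optimal. The nonzero eigenvalues of $\rho_*$ are then the nonzero entries of the eigen list, divided by $q$.

Distinct coherent states are linearly independent. For $p\in\mathcal P_*$, the matrix $(\sqrt{p_ap_{a'}}\langle\psi_a|\psi_{a'}\rangle)$ indexed by the support of $p$ is therefore nonsingular, and its spectrum is the nonzero spectrum of $\rho_*$. It has size at least two because $C>0$, and none of its entries vanishes. Hence it is not a multiple of the identity, and its eigenvalues are not all equal.

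*Part 3.* In the commuting case, measuring each output in a common eigenbasis attains $C$ with no quantum memory. Otherwise, $W$ has type B.

*Part 2.* The commuting case is as in Part 3. Otherwise $\chi$ is strictly concave, so the optimal input is unique, and it uses both letters. If the two supports share a nonzero vector, then $W$ has type B. If they do not, it remains to check that $V>0$. If $V=0$, then $(\log\rho_0-\log\rho_*-C)\rho_0=0$, so $(\log\rho_*)\rho_0$ is Hermitian. Then $\rho_0$ commutes with $\rho_*$ and hence with $\rho_1$, a contradiction. ∎

## Appendix B. Window Properties

### A. Proof of Lemma 8

Data processing gives $\eta_{\rm out}\ge0$. Since $I(X;MB^L)=\mathbb E\,D(\Omega_X\|\tau)-D(\omega\|\tau)$, additivity of relative entropy gives
$$I(X;B^L|M)=\sum_i\mathbb E\,D(\rho_{X_i}\|\rho_*)-D(\omega\|\tau)\le LC-D(\omega\|\tau).$$
Subadditivity of entropy gives
$$I(X;B^L|M)=H(B^L|M)-\sum_i\mathbb E\,H(\rho_{X_i})\le\sum_i\chi(p_i).$$
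These are the two remaining claims. ∎

### B. Proof of Lemma 9

For $S\subseteq\{1,\dots,L\}$, define
$$f(S)=I(X;MB^L|X_S)-I(X;YQ|X_S).$$
Then $f(\emptyset)=\eta_{\rm out}$, and $f\ge0$ by data processing. The chain rule gives
$$f(S)-f(S\cup\{i\})=I(X_i;MB^L|X_S)-I(X_i;YQ|X_S).$$
Start with $S=\emptyset$. As long as this difference exceeds $\eta_{\rm out}/t$ for some $i$, add that $i$ to $S$. The process stops with $|S|\le t$.

Let $M'=MX_S$ and $Y'=YX_S$, where the new channel passes the classical register $X_S$ to its output. The stopping rule gives the required bound for every $i$. Since $X_S$ is a function of $X$, we have $s'=I(X;Q|YX_S)\le s$. Finally,
$$\eta'_{\rm in}-\eta_{\rm in}=I(X_S;B^L|M)\le H(X_S)\le t\log q.\qquad∎$$

## Appendix C. Recovery from a Small Quantum Memory

We use the following result [16, Theorem 2.1 and Remark 2.2]. For a state $\omega$ and a channel $\mathcal N$, there is a channel $\mathcal R$, depending only on $\omega$ and $\mathcal N$, such that every state $\rho$ with $\operatorname{supp}\rho\subseteq\operatorname{supp}\omega$ satisfies
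$$D(\rho\|\omega)-D(\mathcal N(\rho)\|\mathcal N(\omega))\ge-2\log F(\rho,\mathcal R\mathcal N(\rho))\ge\tfrac14\|\rho-\mathcal R\mathcal N(\rho)\|_1^2. \tag{1}$$
Here $F(\rho,\rho')=\|\sqrt\rho\sqrt{\rho'}\|_1$, and the last step is the Fuchs–van de Graaf inequality.

### Proof of Lemma 11

Let $\omega_{i,a}=\mathbb E[\Omega_X|X_i=a]$. Take $\rho=\omega_{i,a}$ in (1) and average over $a\sim p_i$. The left side becomes $I(X_i;MB^L)-I(X_i;YQ)$. Hence the same map $\mathcal R$ satisfies, for every $i$,
$$\sum_ap_{i,a}\|\mathcal R\mathcal N(\omega_{i,a})-\omega_{i,a}\|_1\le2\sqrt\gamma. \tag{2}$$

Fix an informationally complete measurement $\Lambda$ on $\mathbb C^d$. It is injective as a linear map, so $\|A\|_1\le c\|\Lambda(A)\|_1$ for all Hermitian $A$. Apply $\mathcal N$, keep a copy of $Y$, and apply $\mathcal R$. Then measure the recovered outputs $\hat B_1,\dots,\hat B_L$ with $\Lambda$, obtaining $O_1,\dots,O_L$. Put $T_i=(Y,O_1,\dots,O_{i-1})$. Given $Y$, all outcomes arise from a measurement of $Q$. Therefore
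$$\sum_iI(X;O_i|T_i)=I(X;O_1\cdots O_L|Y)\le s. \tag{3}$$

Fix $i$. Let $\xi_{x,t}$ be the state of $\hat B_i$ before its measurement, given $X=x$ and $T_i=t$. Let $\xi_t$ be its state given only $T_i=t$. Then $I(X;O_i|T_i)=\mathbb E\,D(\Lambda(\xi_{X,T_i})\|\Lambda(\xi_{T_i}))$, and Pinsker's inequality gives
$$\mathbb E\|\xi_{X,T_i}-\xi_{T_i}\|_1\le c\sqrt{I(X;O_i|T_i)}. \tag{4}$$

The variable $T_i$ is the outcome of a measurement on $MB^L$. Let $\mathcal E_i$ perform that measurement and prepare $\xi_{T_i}$, with an arbitrary state for outcomes of probability zero. Then $\mathcal E_i(\omega_{i,a})=\mathbb E[\xi_{T_i}|X_i=a]$. The $\hat B_i$ marginal of $\mathcal R\mathcal N(\omega_{i,a})$ is $\mathbb E[\xi_{X,T_i}|X_i=a]$, and the $B_i$ marginal of $\omega_{i,a}$ is $\rho_a$. By (2) and (4),
$$\delta_3^{(i)}\le2\sqrt\gamma+c\sqrt{I(X;O_i|T_i)}.$$
Average over $i$, and use (3) and the concavity of the square root. ∎

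## Appendix D. Information Densities

### A. Basic Estimates

Let $\rho=\sum_jr_j|u_j\rangle\langle u_j|$ and $\sigma=\sum_ks_k|v_k\rangle\langle v_k|$ be states with $\operatorname{supp}\rho\subseteq\operatorname{supp}\sigma$. Following Nussbaum and Szkoła [23], let $Z=Z(\rho,\sigma)$ take the value $\log(r_j/s_k)$ with probability $r_j|\langle v_k|u_j\rangle|^2$. Direct calculation gives
$$\mathbb EZ=D(\rho\|\sigma),\qquad\mathbb Ee^{-Z}\le1,\qquad\mathbb Ee^{Z}=\operatorname{Tr}\rho^2\sigma^{-1},$$
where the inverse is taken on the support. Since $|Z|\le Z+2e^{-Z}$, we have $\mathbb E|Z|\le D(\rho\|\sigma)+2$. Define
$$\Gamma_\theta(\rho,\sigma)=\sigma^{\mathrm i\theta}\rho^{1/2}\rho^{-\mathrm i\theta},\qquad\zeta(\rho,\sigma)=(\log\sigma-\log\rho)\rho^{1/2}.$$
The entries $\langle v_k|\cdot|u_j\rangle$ of these two operators are those of $\rho^{1/2}$, multiplied by the corresponding values of $e^{-\mathrm i\theta Z}$ and $-Z$ respectively. Consequently,
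$$\|\Gamma_\theta-\rho^{1/2}\|_2^2=\mathbb E|e^{-\mathrm i\theta Z}-1|^2\le2|\theta|\big(D(\rho\|\sigma)+2\big), \tag{5}$$
$$\|\Gamma_\theta-\rho^{1/2}-\mathrm i\theta\zeta\|_2^2\le\tfrac14\theta^4\,\mathbb EZ^4,\qquad\|\zeta-y\rho^{1/2}\|_2^2=\mathbb E(Z+y)^2\quad(y\in\mathbb R). \tag{6}$$

Now consider a bit node, and put $Z_a=Z(\omega_a,\omega)$ and $\zeta_a=\zeta(\omega_a,\omega)$. From $p_a\omega_a\le\omega$ we get $\omega_a^{1/2}\omega^{-1}\omega_a^{1/2}\le\mathbb I/p_a$. Thus
$$\mathbb Ee^{Z_a}\le1/p_a,\qquad\sum_ap_a\,\mathbb Ee^{|Z_a|}\le q+1. \tag{7}$$
Averaged over $a$, every moment of $|Z_a|$ is therefore bounded independently of $R$.

For every score $b$ for $\rho_a$, acting on $B$, we also have
$$\langle b\,\omega_a^{1/2},\zeta_a\rangle=\operatorname{Tr}\big[\rho_ab\,(K_a+\log\rho_*-\log\rho_a)\big]. \tag{8}$$
Indeed, $\operatorname{Tr}[\omega_ab\log\omega]=\operatorname{Tr}[\rho_ab(K_a+\log\rho_*)]$ by the definition of $K_a$. Also, $\operatorname{Tr}[\omega_ab\log\omega_a]=\operatorname{Tr}[\rho_ab\log\rho_a]$, because $\omega_a=\rho_a\otimes\pi_a$ and $\operatorname{Tr}\rho_ab=0$.

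### B. Proof of Lemma 12

Restrict $M$ to the support of $\omega_M$, so that $\tau>0$. Put
$$\theta=L^{-1/2},\qquad\kappa=\big(2\theta(\eta_{\rm in}+\log q+2)\big)^{1/2},\qquad U=\tau^{-\mathrm i\theta}\omega^{\mathrm i\theta}.$$
Write $\omega_{i,a}$ and $K_{i,a}$ for the operators of the bit node at position $i$. Choose scores $b_{i,a}$ for $\rho_a$, acting on $B_i$, with $\operatorname{Tr}[\rho_ab_{i,a}K_{i,a}]=\Delta_{\rho_a}(K_{i,a})$. We estimate
$$\Phi=\sum_i\sum_ap_{i,a}\operatorname{Tr}[\omega_{i,a}b_{i,a}U]$$
in two ways.

*Step 1: a global bound.* By unitary invariance of the norm, (5) and Lemma 8,
$$\mathbb E\|(U-\mathbb I)\Omega_X^{1/2}\|_2^2=\|(U-\mathbb I)\omega^{1/2}\|_2^2=\|\omega^{1/2}-\Gamma_\theta(\omega,\tau)\|_2^2\le\kappa^2 .$$
Let $A_x=\sum_ib_{i,x_i}$. Since $\Omega_x$ is a product state and the scores are centered, $\operatorname{Tr}\Omega_xA_x=0$ and $\operatorname{Tr}\Omega_xA_x^2\le L$. The Cauchy–Schwarz inequality gives
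$$|\Phi|=\big|\mathbb E\,\langle A_X\Omega_X^{1/2},(U-\mathbb I)\Omega_X^{1/2}\rangle\big|\le\kappa\sqrt L. \tag{9}$$

*Step 2: expansion at one position.* Fix $i$, drop it from the notation, and write $\tau=\rho_*\otimes\tau_R$. We have
$$\operatorname{Tr}[\omega_ab_aU]=\langle\tau^{\mathrm i\theta}b_a\omega_a^{1/2},\ \omega^{\mathrm i\theta}\omega_a^{1/2}\rangle .$$
Multiplying both arguments on the right by the unitary $\omega_a^{-\mathrm i\theta}$ gives
$$\operatorname{Tr}[\omega_ab_aU]=\langle f_a\otimes g_a,\ \Gamma_\theta(\omega_a,\omega)\rangle,$$
where
$$f_a=\rho_*^{\mathrm i\theta}b_a\rho_a^{1/2}\rho_a^{-\mathrm i\theta},\qquad g_a=\Gamma_\theta(\pi_a,\tau_R).$$
Here $\|f_a\|_2\le1$, $\|g_a\|_2=1$, and $\|f_a-b_a\rho_a^{1/2}\|_2=O(\theta)$. Let $e_a=\|g_a-\pi_a^{1/2}\|_2$. By data processing and Lemma 8,
$$\sum_ap_aD(\pi_a\|\tau_R)=I(X_i;R)+D(\omega_R\|\tau_R)\le\log q+\eta_{\rm in}.$$
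Thus (5) gives $\sum_ap_ae_a^2\le\kappa^2$. By (6) and (7), we can write $\Gamma_\theta(\omega_a,\omega)=\omega_a^{1/2}+\mathrm i\theta\zeta_a+w_a$ with
$$\sum_ap_a\|\zeta_a\|_2^2=O(1),\qquad\sum_ap_a\|w_a\|_2=O(\theta^2).$$

We evaluate the contributions of $\omega_a^{1/2}$ and $\zeta_a$. Since $\operatorname{Tr}\rho_ab_a=0$,
$$\langle f_a,\rho_a^{1/2}\rangle=\langle b_a\rho_a^{1/2},\Gamma_{-\theta}(\rho_a,\rho_*)\rangle=-\mathrm i\theta\operatorname{Tr}[\rho_ab_a(\log\rho_*-\log\rho_a)]+O(\theta^2).$$
Also, $\langle g_a,\pi_a^{1/2}\rangle=1+O(e_a)$. By (8),
$$\langle f_a\otimes g_a,\zeta_a\rangle=\operatorname{Tr}[\rho_ab_a(K_a+\log\rho_*-\log\rho_a)]+O\big((\theta+e_a)\|\zeta_a\|_2\big).$$
The terms containing $\log\rho_*-\log\rho_a$ cancel, and we obtain
$$\operatorname{Tr}[\omega_ab_aU]=\mathrm i\theta\,\Delta_{\rho_a}(K_a)+O\big(\theta(\theta+e_a)(1+\|\zeta_a\|_2)+\|w_a\|_2\big).$$

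*Step 3: comparison.* Average over $a$, use the Cauchy–Schwarz inequality and $\theta\le\kappa$, and sum over $i$. This gives
$$\Phi=\mathrm i\theta\sum_i\delta_2^{(i)}+O(L\theta\kappa).$$
Since $L\theta=\sqrt L$, comparison with (9) yields $\frac1L\sum_i\delta_2^{(i)}=O(\kappa)$. ∎

## Appendix E. Incompatibility of the Three Defects

### Proof of Lemma 13

Suppose that the lemma is false. Then there is a sequence of bit nodes and measure-and-prepare channels $\mathcal E$ along which
$$\delta_1\to0,\qquad\delta_2\to0,\qquad\sum_ap_a\|\mathcal E(\omega_a)-\rho_a\|_1\to0 .$$
The dimension of $R$ may grow along the sequence. Passing to a subsequence, we have $p\to p^*\in\mathcal P_*$. Let $A\sim p$ denote the letter.

*Type A.* We first show that the letter can be decoded from $BR$. Let $P_a$ project onto the support of $\rho_a$. Distinct supports intersect only in $0$, so there is $\gamma_0<1$ with $P_a+P_{a'}\le2\gamma_0\mathbb I$ for all $a\ne a'$. Let $\mathcal E$ have outcome $T$ and prepare $\xi_T$. Then $\mathbb E\operatorname{Tr}P_A\xi_T\to1$. Guess a letter $a$ that maximizes $\operatorname{Tr}P_a\xi_T$. A wrong guess implies $\operatorname{Tr}P_A\xi_T\le\gamma_0$, so the error probability tends to zero by Markov's inequality. Fano's inequality and data processing give $H(A|BR)\to0$.

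Let $Z'=-Z_A-\log p_A$, where, given $A=a$, the variable $Z_A$ is distributed as $Z_a$. Then $\mathbb EZ'=H(A|BR)$. By (7) and $\mathbb Ee^{-Z_a}\le1$,
$$\mathbb Ee^{-Z'}\le1,\qquad\mathbb Ee^{Z'}\le q .$$
The inequality $\min\{y^2,1\}\le3(e^{-y}-1+y)$ holds for all real $y$. It gives $\mathbb E\min\{Z'^2,1\}\le3H(A|BR)\to0$. Hence $Z'\to0$ in probability. Since $\mathbb Ee^{|Z'|}\le q+1$, it follows that $\mathbb EZ'^2\to0$.

Choose a score $b$ for $\rho_a$ with $\operatorname{Tr}[\rho_ab(\log\rho_*-\log\rho_a)]=\sqrt{V_a}$. The operator $b\,\omega_a^{1/2}$ is orthogonal to $\omega_a^{1/2}$. Thus (8) and (6) give
$$\sqrt{V_a}\le\|\zeta_a-(\log p_a)\omega_a^{1/2}\|_2+\Delta_{\rho_a}(K_a)=\big(\mathbb E[Z'^2|A=a]\big)^{1/2}+\Delta_{\rho_a}(K_a).$$
Therefore $\sum_ap_a\sqrt{V_a}\le(\mathbb EZ'^2)^{1/2}+\delta_2\to0$. This gives $\sum_ap_a^*V_a=0$, which contradicts $V>0$.

*Type B.* We first show that $R$ becomes independent of the letter. Let $\phi=|v\rangle\langle v|$, where the unit vector $v$ lies in every output support. Then $\phi\le c\rho_a$ for all $a$. It follows that $\phi\otimes\omega_R\le c\,\omega$, and that
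$$|\operatorname{Tr}(\rho_a-\phi)K_a|\le\big(\operatorname{Tr}\phi\,(K_a-\operatorname{Tr}\rho_aK_a)^2\big)^{1/2}\le\sqrt c\,\Delta_{\rho_a}(K_a).$$
Expanding the definition of $K_a$ and using data processing gives
$$\begin{aligned}\sum_ap_a\operatorname{Tr}(\rho_a-\phi)K_a&=D(\omega\|\rho_*\otimes\omega_R)+D(\phi\otimes\omega_R\|\omega)-D(\phi\|\rho_*)\\&\ge I(B;R)+D(\phi\|\omega_B)-D(\phi\|\rho_*).\end{aligned}$$
The left side is $O(\delta_2)$, and $\omega_B\to\rho_*>0$. Hence $I(B;R)\to0$.

For any measurement of $R$ with outcome $T$, the posterior distribution $p(\cdot|T)$ of the letter satisfies
$$\mathbb E\,\chi(p(\cdot|T))=\chi(p)-I(B;T)\ge\chi(p)-I(B;R)\to C .$$
The continuous function $C-\chi$ is nonnegative and vanishes only at $p^*$. Therefore $\mathbb E\|p(\cdot|T)-p^*\|_1\to0$, uniformly over measurements. Fix $a$ with $p^*_a>0$, and measure in an eigenbasis of $p_a\pi_a-p_a^*\omega_R$. Then
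$$\|p_a\pi_a-p_a^*\omega_R\|_1=\mathbb E\,|p(a|T)-p_a^*|\to0,$$
so $\|\pi_a-\omega_R\|_1\to0$. It follows that $\mathcal E(\rho_a\otimes\omega_R)\to\rho_a$ whenever $p_a^*>0$.

Now define a channel from $B$ to two copies of $B$. It appends the state $\omega_R$, performs the measurement of $\mathcal E$, and prepares two copies of the corresponding output state. On input $\rho_a$, both output marginals equal $\mathcal E(\rho_a\otimes\omega_R)$. The channels from $\mathbb C^d$ to $\mathbb C^d\otimes\mathbb C^d$ form a compact set. Along a subsequence, we thus obtain a limit channel whose two marginals on input $\rho_a$ both equal $\rho_a$, for every $a$ with $p_a^*>0$. By the no-broadcasting theorem [24], [25], states that admit such a channel commute. This contradicts the definition of type B. ∎

## Appendix F. Analysis of the Tree Code

### A. Proof of Lemma 15

The state $\tau_\ell$ has $\nu\le(\ell+1)^d$ distinct eigenvalues, and $\mathcal T$ is the uniform average of conjugations by $\nu$ unitaries that commute with $\tau_\ell$. Let $0<z\le1/2$ and $\alpha=1-z$. Positive semidefinite operators satisfy $\operatorname{Tr}(\sum_jA_j)^\alpha\le\sum_j\operatorname{Tr}A_j^\alpha$. As in [20], this gives
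$$\mathbb E_x\operatorname{Tr}\tilde\rho_x^{\,\alpha}\tau_\ell^{\,z}=\mathbb E_x\operatorname{Tr}\big(\tau_\ell^{z/2\alpha}\tilde\rho_x\tau_\ell^{z/2\alpha}\big)^\alpha\le\nu^zG(z)^\ell,$$
where
$$G(z)=\sum_ap_a\operatorname{Tr}\big(\rho_a^{1/2}\rho_*^{z/\alpha}\rho_a^{1/2}\big)^\alpha .$$
Each operator in the last sum is positive definite on the support of $\rho_a$. Thus $G$ is smooth and positive on $[0,1/2]$, with $G(0)=1$ and $G'(0)=-C$. Hence $\log G(z)\le-zC+c_1z^2$ for some $c_1\ge1$, and
$$\mathbb Ee^{-z\iota}\le\exp\big(z\log\nu-z\ell\varepsilon/4+c_1\ell z^2\big).$$
Take $z=\varepsilon/(8c_1)$. The exponent is at most $z\log\nu-1/(64c_1)$, and $z\log\nu\to0$ as $\varepsilon\to0$. For small $\varepsilon$, we get $\mathbb Ee^{-z\iota}\le e^{-\beta}$ with $\beta=1/(128c_1)$. The Chernoff bound completes the proof. ∎

### B. Proof of Theorem 5

We use Gao's bound [21]. If projectors $P_1,\dots,P_k$ are measured in sequence on a state $\rho$, the probability that at least one rejects is at most $4\sum_j\operatorname{Tr}[(\mathbb I-P_j)\rho]$. Throughout, $\varepsilon$ is sufficiently small.

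*The ideal run.* Fix the message $u^N$. Each block is pinched before it is tested, so in the analysis we may apply all pinchings first. The received state is then a mixture of the vectors
$$|e\rangle=\bigotimes_{h=1}^N|e_{x(u^h),k_h}\rangle .$$
Over the random codebook and this mixture, the values $\iota(x(u^h),k_h)$ are independent copies of $\iota$. The vector $|e\rangle$ is an eigenvector of every test of a true prefix $u^j$. Given $|e\rangle$, define the *ideal run* by requiring that every false candidate is rejected and that every test of a true prefix returns its eigenvalue.

In the ideal run, exactly $h\ge1$ complete blocks remain undecoded only if the last $h$ values of $\iota$ have a negative sum. By Lemma 15, the expected number of stored blocks at any time, including the incomplete one, is at most
$$1+\sum_{h\ge1}he^{-\beta h}=O(1).$$
The ideal run abandons the frame with probability at most $Ne^{-\beta n_0}\le\varepsilon^2$. Otherwise it decodes $u^{N-n_0}$ correctly.

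*Deviation from the ideal run.* Consider a false candidate $v^j$ tested in the ideal run, and suppose that it first differs from $u^j$ in position $h+1$. Acceptance requires a nonpositive partial sum through block $h$ and a nonnegative total. Its projector is therefore at most the projector $\Pi(v^j)$, acting on blocks $h+1,\dots,j$, for the event that the values of $\iota$ on these blocks have a nonnegative sum. The definition of $\iota$ gives
$$\operatorname{Tr}\big[\tau_\ell^{\otimes(j-h)}\,\Pi(v^j)\big]\le e^{-(j-h)\ell(C-\varepsilon/4)} .$$
By Gao's bound, the actual run differs from the ideal one with probability at most $4\sum\langle e|\Pi(v^j)|e\rangle$. We may extend this sum to all false prefixes $v^j$, whether or not they are tested.

On blocks $h+1,\dots,j$, the transmitted words are independent of the words that define $\Pi(v^j)$, and their pinched outputs average to $\tau_\ell^{\otimes(j-h)}$. There are at most $J^{j-h}$ false prefixes for each pair $(h,j)$. The average probability of a deviation is thus at most
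$$4\sum_{0\le h<j\le N}\big(Je^{-\ell(C-\varepsilon/4)}\big)^{j-h}\le4N^2e^{-1/(4\varepsilon)}\le\varepsilon^2 .$$

*Memory and rate.* The receiver never stores more than $n_0$ blocks. Its peak memory is therefore $O(n_0\ell)=O(\varepsilon^{-2}\log(1/\varepsilon))$. Averaged over codebooks, its average memory is $O((1+n_0\varepsilon^2)\ell)=O(\varepsilon^{-2})$, and its frame error probability is at most $2\varepsilon^2$. By Markov's inequality, some codebook has average memory $O(\varepsilon^{-2})$ and frame error probability at most $6\varepsilon^2$ for a uniform message.

Fix this codebook. The frames now form a classical discrete memoryless channel. By Fano's inequality, its mutual information under uniform input is at least
$$(1-6\varepsilon^2)(N-n_0)\log J-\log2>N\ell\,(C-\varepsilon),$$
because $n_0/N=O(\varepsilon^2\log(1/\varepsilon))$. A random outer code with independent uniform symbols therefore has vanishing expected error probability at rate $C-\varepsilon$ per use of $W$. Its expected average memory equals that of one frame with a uniform message. A second use of Markov's inequality selects outer codes with vanishing error probability and average memory $O(\varepsilon^{-2})$. Outer decoding uses only the classical record.

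*PSCs with a flat spectrum.* Here $\rho_*=\mathbb I/d$ and $C=\log d$. Take instead $\ell=\lceil4\varepsilon^{-1}\log(1/\varepsilon)\rceil$, and draw $J=\lfloor e^{\ell(C-\varepsilon/2)}\rfloor$ codewords independently from $p^{\otimes\ell}$. The receiver stores one block and measures the projectors onto the codeword states in sequence, stopping at the first acceptance. By Gao's bound, the expected error probability is at most $4Jd^{-\ell}\le4\varepsilon^2$. Some codebook therefore induces a classical channel whose mutual information is at least
$$(1-4\varepsilon^2)\log J-\log2>\ell\,(C-\varepsilon).$$
A classical outer code achieves rate $C-\varepsilon$ with peak memory $O(\ell)=O(\varepsilon^{-1}\log(1/\varepsilon))$. ∎
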